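# Dimension-free semismoothness in parametrized quasi-variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much of the semismoothness of the solution map of a quasi-variational inequality survives when the numbers of unknowns and constraints grow. Suppose that the derivative of the Karush–Kuhn–Tucker system, its Lipschitz constant and the modulus of strong stability, taken with respect to all constraints, are bounded by $L$ in Euclidean norms. Then, at every parameter and in every direction, the semismoothness defects on dyadic scales are $p$-summable. Along every segment the generalized Jacobians, applied to its direction, have bounded $p'$-variation. The exponents and bounds depend on $L$ only. If the Schur complement of the system is positive definite with angle constant $\mu$, the first estimate holds for all $p>\pi/\arcsin\mu$ and can fail for every $p<\pi/\arcsin\mu$. For inverse problems with a fixed number of parameters we deduce a uniform superlinear rate of a safeguarded Newton method.

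**Keywords**

Quasi-variational inequality, strong stability, generalized Jacobian, semismoothness, $p$-variation.

## 1 INTRODUCTION

Outrata (1996) proved that the solution map of a strongly stable parameter-dependent Quasi-Variational Inequality (QVI) is semismooth, and so justified Newton and bundle methods for discretized contact problems. His argument is by contradiction and rests on the finiteness of the family of active sets. This family grows exponentially with the number of constraints. It is therefore natural to ask whether anything in the theorem is independent of the dimension.

A uniform *radius* of semismoothness does not exist, as the maps $x\mapsto\max\{x-a,0\}$ with small $a>0$ show at $x=0$. We prove that the *number of scales* on which the Newton approximation has relative error above $\varepsilon$ is nevertheless at most $C\varepsilon^{-p}$, at every point and in every direction. No monotonicity and no strict complementarity is needed.

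Section 2 estimates the variation of difference quotients. Section 3 contains the main results: the bound at a point, its exact exponent in the positive definite case, and a bound for the variation of the generalized Jacobians along segments. Section 4 returns to the applications considered by Outrata.

Semismoothness has since been established for much more general solution maps (Gfrerer and Outrata, 2024), but as a qualitative property. Results in function spaces use further structure. Hintermüller and Ulbrich (2004) obtain mesh independence from a smoothing property and a complementarity condition at the solution, and Christof and Wachsmuth (2021) rely on pointwise convexity and compact embeddings. Solution paths of quadratic programs may have exponentially many kinks (Gärtner, Jaggi and Maria, 2012, Mairal and Yu, 2012). The approximate paths of Mairal and Yu have few pieces, but they control the duality gap and not the derivative. We know of no earlier dimension-free bound of the kind proved here.

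The idea of counting bad scales is that of quantitative differentiation (Cheeger, 2012). The linear prototype of Prop. 2 is the lower $\ell^p$-estimate for Schauder bases due to Gurarii and Gurarii (1971) and James (1972). Our proof of it is instead a method of continuity.

**Definition 1.** Let $\Psi$ be Lipschitz on an open convex set $\mathcal O$, and let $\mathcal P(x)$ be a set of matrices containing the generalized Jacobian $\partial\Psi(x)$. For $x_0\in\mathcal O$, a unit vector $h$ and $R>0$ with $x_0+2Rh\in\mathcal O$, put
$$d(r)=\frac{\Psi(x_0+rh)-\Psi(x_0)}{r}.$$
The *semismoothness defects* at $x_0$ in the direction $h$ are
$$e_j=\sup\{\|Vh-d(r)\|\;\big|\;2^{-j-1}R\le r\le2^{-j}R,\ V\in\mathcal P(x_0+rh)\},\qquad j=0,1,\dots$$

For $\mathcal P=\partial\Psi$, semismoothness at $x_0$ gives $e_j\to0$ (Qi and Sun, 1993).

We write $x^i$ for the $i$th component of $x$, $E$ for the unit matrix and $N_\Omega$ for the normal cone to $\Omega$. All norms are Euclidean or the induced operator norms. Unless stated otherwise, $C$ denotes constants depending only on the number $L$ introduced below.

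## 2 STABILITY ANALYSIS AND DIFFERENCE QUOTIENTS

Let $G=(g^1,\dots,g^s)$, where the functions $g^i(x,y,z)$ are convex in $z$, and let $\Gamma(x,y)=\{z\in\mathbb R^m\mid G(x,y,z)\le0\}$. For $x\in\mathbb R^n$ we seek $y\in\Gamma(x,y)$ with
$$\langle F(x,y),y'-y\rangle\ge0\quad\text{for all }y'\in\Gamma(x,y).\tag{1}$$
Put $\zeta=(y,\lambda)$ and
$$\mathcal L(x,\zeta)=F(x,y)+\sum_i\lambda^i\nabla_3g^i(x,y,y),\qquad \sigma(x,y)=-G(x,y,y),\qquad H=(\mathcal L,\sigma).$$
The Karush–Kuhn–Tucker system of (1) is the generalized equation (GE)
$$0\in H(x,\zeta)+N_{\mathbb R^m\times\mathbb R^s_+}(\zeta).\tag{2}$$
The following assumption, with some $L\ge1$, is in force throughout.

**(A)** $\mathcal O\subset\mathbb R^n$ is open and convex, with diameter at most 1, and $\Psi=(S,\Lambda)$ is a continuous solution of (2) on $\mathcal O$. On an open convex set containing the graph of $\Psi$, one has $\|\nabla H\|\le L$, and $\nabla H$ is Lipschitz with modulus $L$. For each $x\in\mathcal O$ and $Q=\nabla_\zeta H(x,\Psi(x))$, the linear GE
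$$\xi\in Qw+N_{\mathbb R^m\times\mathbb R^s_+}(w)\tag{3}$$
has a unique solution for every $\xi$, and this solution is Lipschitz in $\xi$ with modulus $L$.

The condition on (3) is the strong stability assumed in Outrata (1996, Prop. 1), with its modulus made explicit. As there, it involves all the constraints, although those that stay inactive on $\mathcal O$ may be deleted beforehand. If $\nabla H$ is locally Lipschitz, strong stability at one solution gives (A) near that solution for some $L$ (Robinson, 1980).

Let $u,\eta\in\mathbb R^s$ satisfy $u^i\eta^i\ge0$ for all $i$. Then $(u,\eta)$ is the difference of the points $(u_+,-\eta_-)$ and $(u_-,-\eta_+)$ of the graph of $N_{\mathbb R^s_+}$. Hence
$$\|(v,u)\|\le L\,\|Q(v,u)+(0,\eta)\|\qquad\text{for all }v\in\mathbb R^m.\tag{4}$$
Write $Q$ in blocks $Q_{11},Q_{12},Q_{21},0$. Taking $u=0$ and $\eta=-Q_{21}v$ in (4) gives $\|Q_{11}^{-1}\|\le L$. So the Schur complement
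$$M=-Q_{21}Q_{11}^{-1}Q_{12}$$
is defined, and $\|M\|\le L^3$.

Now fix $x_0\in\mathcal O$ and a unit vector $h$. Let $\lambda_0$, $\sigma_0$, $Q$ and $M$ be evaluated at $(x_0,\Psi(x_0))$.

**Proposition 1.** The map $\Psi$ is Lipschitz with modulus $L^2$. There is a number $L_1\ge 1$, depending only on $L$, such that
$$\|E-M\|\le L_1,\qquad\|(E-D+DM)^{-1}\|\le L_1\tag{5}$$
for all diagonal matrices $D$ with entries in $[0,1]$. Moreover, there is a vector $q$ with $\|q\|\le C$ such that the solutions $u(r)$, $r>0$, of
$$0\le\lambda_0/r+u\ \perp\ \sigma_0/r+Mu+q\ge0\tag{6}$$
satisfy $\|u(r)\|\le C$ and, whenever $d(r)$ and $d(r')$ are defined,
$$\|u(r)-u(r')\|-C(r+r')\le\|d(r)-d(r')\|\le C\big(\|u(r)-u(r')\|+r+r'\big).\tag{7}$$

*Proof.* Increments along the graph of $\Psi$ satisfy $\Delta\lambda^i\Delta\sigma^i\le0$ and
$$Q\Delta\zeta-(0,\Delta\sigma)=-\nabla_xH\,\Delta x+o(\|\Delta x\|+\|\Delta\zeta\|).$$
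By (4) the pointwise Lipschitz constant of $\Psi$ is at most $L^2$. This gives the first assertion, because $\mathcal O$ is convex.

With $v=-Q_{11}^{-1}Q_{12}u$, inequality (4) yields $\|u\|\le L\|Mu+\eta\|$ whenever all $u^i\eta^i\ge0$. If $(E-D+DM)u=\xi$, then $(E-D)(u-\xi)=D(\xi-Mu)$. So this inequality applies to the pair $u-\xi$, $\xi-Mu$, and it gives $\|u-\xi\|\le L\|(E-M)\xi\|$. This proves (5). The second quantity in (5) is the perturbation constant of Chen and Xiang (2007).

Linearize $H$ in (2) at $(x_0,\Psi(x_0))$, and denote the solution for $x=x_0+rh$ by $\Psi(x_0)+r(v(r),u(r))$. By (A) it is unique, and $\|(v(r),u(r))\|\le L^2$. The first block of equations reads
$$v=-Q_{11}^{-1}(\nabla_x\mathcal L\,h+Q_{12}u).$$
The second block becomes (6), with $q=\nabla_x\sigma\,h-Q_{21}Q_{11}^{-1}\nabla_x\mathcal L\,h$. The point $\Psi(x_0+rh)$ solves the same linearized GE up to an error of norm at most $Cr^2$. Hence $\|d(r)-(v(r),u(r))\|\le Cr$, and (7) follows. □

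Problem (6) depends monotonically on $r$ in each coordinate. Its solution need not be monotone, but a trace of the monotonicity remains.

**Proposition 2.** There is an exponent $p\ge1$, depending only on $L$, such that for all $0<r_1<\dots<r_N$
$$\sum_{k<N}\|u(r_{k+1})-u(r_k)\|^p\le C\,\big(\operatorname{diam}\{u(r_1),\dots,u(r_N)\}\big)^p.$$

*Proof.* For $0\le\theta\le1$ let $\mathcal F_\theta$ consist of all finite sequences of maps $\phi_k:\mathbb R^s\to\mathbb R^s$ with the following properties: the component $\phi^i_k(\omega)$ depends only on $\omega^i$, is nondecreasing and $\theta$-Lipschitz in $\omega^i$, and is nondecreasing in $k$. For such a sequence consider the equations
$$u_k=\phi_k((E-M)u_k).\tag{8}$$
Problem (6) with $r=r_k$ has this form, with the sequence
$$\phi_k(\omega)=\max\{\omega-q-\sigma_0/r_k,\,-\lambda_0/r_k\}$$
from $\mathcal F_1$.

An increment of the map $u\mapsto u-\phi_k((E-M)u)$ equals $(E-D+DM)\Delta u$ for some $D$ as in (5). So this map is injective with an $L_1$-Lipschitz inverse. Its range is closed, and it is open by invariance of domain. Thus (8) has a unique solution, and every $u$ satisfies
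$$\|u-u_k\|\le L_1\|u-\phi_k((E-M)u)\|.\tag{9}$$

Let $\ell=\lceil16L_1^2\rceil$, $N_0=4$ and $N_{l+1}=N_l^2$. We claim for $l=0,\dots,\ell$: *if the sequence belongs to $\mathcal F_{l/\ell}$ and $\delta=\operatorname{diam}\{u_k\}$, then the indices split into at most $N_l$ blocks of consecutive integers, on each of which $\{u_k\}$ has diameter at most $\delta/2$.*

For $l=0$ the vectors $u_k$ are componentwise nondecreasing in $k$. Start a new block whenever the distance from the first vector of the current block exceeds $\delta/2$. The differences of successive starting vectors are nonnegative, so the sum of their squared norms is at most $\delta^2$. There are therefore at most three such differences, and at most four blocks.

Now let the sequence belong to $\mathcal F_{(l+1)/\ell}$. Put $\bar\omega=(E-M)u_1$ and freeze a part of the nonlinearity:
$$\tilde\phi_k(\omega)=\frac{l}{l+1}\,\phi_k(\omega)+\frac1{l+1}\,\phi_k(\bar\omega).$$
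The new sequence belongs to $\mathcal F_{l/\ell}$. Let $\tilde u_k$ be its solutions. Since
$$\|u_k-\tilde\phi_k((E-M)u_k)\|\le L_1\delta/\ell,$$
estimate (9) gives $\|u_k-\tilde u_k\|\le\delta/16$. Hence $\operatorname{diam}\{\tilde u_k\}\le9\delta/8$. Apply the induction hypothesis to $\tilde\phi_k$, and then again on each block obtained. On each of the resulting blocks, of which there are at most $N_l^2$, the diameter of $\{u_k\}$ is at most $9\delta/32+\delta/8\le\delta/2$. The claim is proved.

Applying the claim with $l=\ell$ repeatedly, we obtain at most $N_\ell^j$ blocks of diameter at most $2^{-j}\delta$. So fewer than $N_\ell^j$ of the increments $u_{k+1}-u_k$ have norm above $2^{-j}\delta$. Summation over $j$ proves the assertion with $p=1+\log_2N_\ell$. □

This exponent is very large. A much better one is available if, for some $0<\mu<1$,

**(M)** $\quad 2\langle u,Mu\rangle\ge\mu\,(\|u\|^2+\|Mu\|^2)\quad$ for all $u\in\mathbb R^s$.

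Every positive definite $M$ satisfies (M) for some $\mu$. This covers the implicit complementarity problems of Outrata (1996, Prop. 2), for which $M=(E-\nabla_2\Phi)(\nabla_2F)^{-1}$. Rescaling the constraints multiplies $M$ by an arbitrary positive number. After such a rescaling, a symmetric positive definite $M$ with condition number at most $\kappa>1$ satisfies (M) with $\mu=2\sqrt\kappa/(1+\kappa)$. We put
$$p_\mu=\frac{\pi}{\arcsin\mu}.$$

**Proposition 3.** Let (M) hold at $x_0$ and let $p>p_\mu$. Then for all $0<r_1<\dots<r_N$
$$\sum_{k<N}\|u(r_{k+1})-u(r_k)\|^p\le C,$$
where $C$ depends only on $L$, $\mu$ and $p$.

*Proof.* Choose $\alpha$ with $1/p<\alpha<1/p_\mu$. Then $\alpha<1/2$ and $\sin\pi\alpha<\mu$. For a compactly supported step function $f$ put
$$\hat f(\xi)=\int f(t)e^{-i\xi t}dt,\qquad[f]^2=\int_0^\infty\xi^{2\alpha}\|\hat f(\xi)\|^2d\xi.$$
The last integral is finite, since $\hat f(\xi)=O(1/\xi)$.

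First let $f,g$ be real step functions with compact support such that
$$g\ge0,\qquad f(t')\ge f(t)\quad\text{whenever }g(t)>0\text{ and }t'>t,\tag{10}$$
apart from the jump points. Then
$$\int_0^\infty\tau^{-1-2\alpha}\int g(t)\big(f(t)-f(t+\tau)\big)\,dt\,d\tau\le0.$$
Up to a positive factor, this expression pairs $g$ with a Marchaud derivative of $f$ (Samko, Kilbas and Marichev, 1993). For $\xi>0$,
$$\int_0^\infty(1-e^{i\xi\tau})\tau^{-1-2\alpha}d\tau=\frac{\Gamma(1-2\alpha)}{2\alpha}\,\xi^{2\alpha}e^{-i\pi\alpha}.$$
By the theorems of Plancherel and Fubini, the number $Z=\int_0^\infty\xi^{2\alpha}\hat f\,\overline{\hat g}\,d\xi$ therefore satisfies $\operatorname{Re}(e^{-i\pi\alpha}Z)\le0$. It follows that
$$2\operatorname{Re}Z\le2|Z|\sin\pi\alpha\le([f]^2+[g]^2)\sin\pi\alpha.\tag{11}$$

Now define $a(t)=u(r_k)$ and $b(t)=Mu(r_k)+q$ for $(k-1)/N<t<k/N$. Let both vanish outside $[0,1]$.

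If $\sigma_0^i=0$, then $f=a^i$ and $g=b^i$ satisfy (10). Indeed, $b^i\ge0$ by (6). If $b^i>0$ on the $k$th step, then $a^i=-\lambda_0^i/r_k\le0$ there, while on a later step $k'$ one has $a^i\ge-\lambda^i_0/r_{k'}\ge-\lambda^i_0/r_k$. If $\sigma^i_0>0$, then $\lambda_0^i=0$, and the same holds with $a^i$ and $b^i$ interchanged. Summing (11) over $i$, we get
$$2\operatorname{Re}\int_0^\infty\xi^{2\alpha}\langle\hat a,\hat b\rangle\,d\xi\le([a]^2+[b]^2)\sin\pi\alpha.$$

We have $b=Ma+\chi q$, where $\chi$ is the indicator function of $[0,1]$. Put $X^2=[a]^2+[Ma]^2$ and $Y=[\chi]\,\|q\|$. Applying (M) to the real and imaginary parts of $\hat a(\xi)$ gives
$$\mu X^2-2XY\le(X+Y)^2\sin\pi\alpha.$$
Hence $[a]\le X\le C$. Since $|e^{i\xi/N}-1|^2\le4(\xi/N)^{2\alpha}$, Plancherel's theorem yields
$$\frac1N\sum_{k<N}\|u(r_{k+1})-u(r_k)\|^2\le\int\|a(t+1/N)-a(t)\|^2dt\le CN^{-2\alpha}.$$

Suppose that $\nu\ge1$ increments have norm above $\varepsilon$. Retain only their endpoints and apply the last estimate to this subsequence. Then $\nu\varepsilon^2\le C(2\nu)^{1-2\alpha}$, so $\nu\le C\varepsilon^{-1/\alpha}$. The increments are bounded and $p>1/\alpha$, so the assertion follows. □

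## 3 GENERALIZED JACOBIANS AND UNIFORM SEMISMOOTHNESS

For $T\subset\{1,\dots,s\}$ let $H_T$ have the components $\mathcal L$, $\sigma^i$ for $i\in T$, and $\lambda^i$ for $i\notin T$. Call $T$ *admissible* at $x$ if $H_T(x,\Psi(x))=0$. This means that $T$ contains all strongly active constraints and only active ones. Put $D_T=\nabla_\zeta H_T(x,\Psi(x))$.

Suppose that $D_Tw=\xi$. The multiplier components of $w$ outside $T$ are components of $\xi$. Subtract them from $w$ and apply (4), with $\eta$ supported outside $T$ and cancelling those components of the image under $Q$. This gives $\|D_T^{-1}\|\le C$. Define
$$V_T(x)=-D_T^{-1}\nabla_xH_T(x,\Psi(x)),\qquad\mathcal P(x)=\operatorname{conv}\{V_T(x)\mid T\text{ admissible at }x\}.$$

Near $x$, the map $\Psi$ is a continuous selection of the implicit functions defined by $H_T=0$, with $T$ admissible at $x$. Consequently $\partial\Psi(x)\subset\mathcal P(x)$, and the derivative of $\Psi$ along a line with direction $h$ belongs to $\mathcal P(x)h$ wherever it exists. The first $m$ rows of $\mathcal P(x)$ form the upper estimate of $\partial S(x)$ in Outrata (1996, Prop. 3). We use this $\mathcal P$ in Definition 1, so our upper bounds apply also to $S$ and $\partial S$.

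**Proposition 4.** If $x_0+2rh\in\mathcal O$ and $V\in\mathcal P(x_0+rh)$, then
$$\|Vh-d(r)\|\le C\big(\|d(2r)-d(r)\|+r\big).$$

*Proof.* It suffices to treat $V=V_T(x_0+rh)$. The function $\varphi(t)=H_T(x_0+th,\Psi(x_0+th))$ is componentwise nonnegative and vanishes at $t=r$. Expanding $H_T$ at the point corresponding to $t=r$, we obtain, with errors of norm at most $Cr^2$,
$$\varphi(0)=rD_T(Vh-d(r))+O(r^2),\qquad\varphi(0)+\varphi(2r)=2rD_T(d(2r)-d(r))+O(r^2).$$
Nonnegativity gives $\|\varphi(0)\|\le\|\varphi(0)+\varphi(2r)\|$. It remains to use the bounds on $D_T$ and $D_T^{-1}$. □

We can now state the uniform version of Outrata's theorem.

**Theorem 5.** Assume (A).

(i) There are numbers $p$ and $C$, depending only on $L$, such that for all $x_0,h,R$ as in Definition 1
$$\sum_{j=0}^\infty e_j^{\,p}\le C.\tag{12}$$

(ii) If (M) holds at $x_0$, then (12) holds at $x_0$ for every $p>p_\mu$, with $C$ depending only on $L$, $\mu$ and $p$.

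In particular, at most $C\varepsilon^{-p}$ defects exceed $\varepsilon$, whatever $n$, $m$ and $s$ may be.

*Proof.* Put
$$\delta_j(h)=\max\{\|d(2r)-d(r)\|\;\big|\;2^{-j-1}R\le r\le2^{-j}R\},$$
and let $r_j$ attain the maximum. For indices $j$ of the same parity the intervals $[r_j,2r_j]$ do not overlap. Prop. 2, or Prop. 3 in case (ii), therefore bounds $\sum_j\|u(2r_j)-u(r_j)\|^p$. By (7) and Prop. 4,
$$\sum_j\delta_j(h)^p\le C,\qquad e_j\le C(\delta_j(h)+2^{-j}).\tag{13}$$
These two estimates imply (12). □

The exponent in (ii) cannot be lowered, even for linear complementarity problems.

**Proposition 6.** Let $0<\mu<1$. For every $s$ there is a problem (1) with $n=1$, $m=s$, $\Gamma\equiv\mathbb R^s_+$ and affine $F$, which satisfies (M), and (A) with $L$ an absolute constant times $1/\mu$, and for which
$$\sum_je_j^{\,p}\ge c\,s^{1-p/p_\mu}\qquad\text{for all }p\ge1$$
at $x_0=0$. Here $c>0$ does not depend on $s$. This holds already for the defects of $S$ with respect to $\partial S$.

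*Proof.* Put $\gamma=1/2-1/p_\mu$, so that $0<\gamma<1/2$ and $\cos\pi\gamma=\mu$. Consider the classical Cauchy–Toeplitz matrix $A$ with entries
$$A_{jk}=\frac{\sin\pi\gamma}{\pi(k-j+\gamma)}=\frac1{2\pi}\int_0^{2\pi}e^{i\gamma(\xi-\pi)}e^{i(k-j)\xi}d\xi,\qquad 1\le j,k\le s.$$
Its symbol has modulus 1 and real part at least $\mu$. Hence $\|A\|\le1$ and $\langle u,Au\rangle\ge\mu\|u\|^2$. So (M) holds for $A$, and by symmetry also for $A^{-1}$.

For $l=0,\dots,s$, partial fractions give
$$\prod_{k=1}^l\frac{k-t}{k+\gamma-t}=1-\sum_{k=1}^l\frac{c_{lk}}{k+\gamma-t},\qquad c_{lk}=\gamma\prod_{i\le l,\ i\ne k}\Big(1-\frac{\gamma}{i-k}\Big)>0.$$
Let $b=s^{-1/2}(1,\dots,1)$. Let $U_l\ge0$ have the components $\pi c_{lk}/(\sqrt s\,\sin\pi\gamma)$ for $k\le l$, and zero otherwise. Put $W_l=b-AU_l$. Setting $t=j$ above shows that $W_l^j=0$ for $j\le l$ and $W_l^j>0$ for $j>l$. Moreover, for $1\le l\le s$,
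$$W_{l-1}^l=\frac1{\sqrt s}\prod_{i=1}^{l-1}\frac{i}{i-\gamma}\ge\frac1{\sqrt s}\prod_{i=1}^{l-1}\Big(1+\frac1i\Big)^\gamma=\frac{l^\gamma}{\sqrt s}.$$

Take $\mathcal O=(-1/4,3/4)$, $h=1$, $R=1/4$ and $t_l=2^{l-s}R$ for $1\le l\le s$. Let $l(t)$ be the number of points $t_l$ not exceeding $t$, and put
$$S(x)=\int_0^xU_{l(t)}\,dt,\qquad\Lambda(x)=\int_x^\infty W_{l(t)}\,dt.$$
Both vectors are nonnegative. The first vanishes in the components $j>l(x)$, and the second in the components $j\le l(x)$. Also $\Lambda(x)=AS(x)+\Lambda(0)-xb$. Thus $(S,\Lambda)$ solves (2) for
$$F(x,y)=Ay+\Lambda(0)-xb,\qquad g^i(x,y,z)=-z^i.$$
Here $M=A^{-1}$. The GE (3) is a strongly monotone linear complementarity problem, which gives the stated bound on $L$.

Both $U_{l-1}$ and $U_l$ belong to $\partial S(t_l)$, and
$$\|U_l-U_{l-1}\|\ge\|W_l-W_{l-1}\|\ge l^\gamma/\sqrt s.$$
Hence $e_{s-l}\ge l^\gamma/(2\sqrt s)$. Summation over $l$ completes the proof. □

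*Remark.* The example can be made symmetric, with $L$ still depending only on $\mu$. Condition (M) for $A$ says that $B=(E-A)(E+A)^{-1}$ satisfies $\|B\|^2\le(1-\mu)/(1+\mu)$. The example solves
$$S-\Lambda=B(S+\Lambda)+\text{an affine function of }x.$$
Define $\tilde B(a,a)=(Ba,-Ba)$ and $\tilde B(a,-a)=(B^\top a,B^\top a)$. This matrix is symmetric and has the same norm as $B$. The complementary pair $\tilde S=(S,\Lambda)$, $\tilde\Lambda=(\Lambda,S)$ solves the analogous equation with $\tilde B$. It therefore solves a complementarity problem with the symmetric matrix $(E+\tilde B)^{-1}(E-\tilde B)$, which satisfies (M). So for strongly convex quadratic programs over the orthant with condition number at most $\kappa$, the critical exponent is $\pi/(2\arctan\kappa^{-1/2})$.

Since Prop. 2 is relative to the diameter and holds at every base point, it also controls the generalized Jacobians along a whole segment.

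**Theorem 7.** Assume (A). There are numbers $p'$ and $C$, depending only on $L$, with the following property. Let $x(t)=\bar x+th$ with $\|h\|=1$, let $t_0<\dots<t_N$ satisfy $x(t_k)\in\mathcal O$, and let $V_k\in\mathcal P(x(t_k))$. Then
$$\sum_{k=1}^N\|V_kh-V_{k-1}h\|^{p'}\le C.$$

*Proof.* For a nondegenerate compact interval $\Delta$ with $x(\Delta)\subset\mathcal O$ put
$$W(\Delta)=\bigcup_{t\in\Delta}\mathcal P(x(t))h,\qquad\omega(\Delta)=\operatorname{diam}W(\Delta)+|\Delta|.$$
Then $\omega(\Delta)\le C$. Fix $\Delta$ and write $\omega=\omega(\Delta)$.

*Step 1.* Let $t^*\in\Delta$. Take finitely many numbers $r_k>0$ with $t^*+2r_1\in\Delta$ and $r_{k+1}\le r_k/2$, and vectors $w_k\in\mathcal P(x(t^*+r_k))h$. We use Section 2 with $x_0=x(t^*)$.

For $r\le2r_1$, the quotients $d(r)$ lie in the closed convex hull of $W(\Delta)$. By (7), the corresponding vectors $u(r)$ form a set of diameter at most $C\omega$. Apply Prop. 2 to the points $2r_1>r_1\ge2r_2>r_2\ge\dots$, and then use (7) and Prop. 4. Since $\sum_k r_k^p\le 2\omega^p$, we obtain
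$$\sum_k\|w_{k+1}-w_k\|^p\le C\omega^p.\tag{14}$$
The same holds to the left of $t^*$.

*Step 2.* We show that $\Delta$ contains at most $C$ pairwise disjoint compact intervals $\Delta'$ with $\operatorname{diam}W(\Delta')>\omega/4$.

Given $\nu$ such intervals, mark one point in each. Bisect the convex hull of the marked points and keep a closed half containing at least half of them. Record the endpoint of the hull that lies in the other half. Repeat until a single point $t^*$ remains, which takes at least $\log_2\nu$ steps.

The lengths of the hulls are at least halved at each step. The distance from a recorded point to $t^*$ lies between one half of the length of its hull and the whole length. Choose the side of $t^*$ with more recorded points, and take every second point there. This gives at least $\frac14\log_2\nu$ marked points $\tau_1,\tau_2,\dots$, each at most half as far from $t^*$ as its predecessor.

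The interval containing $\tau_i$ lies between $\tau_{i-1}$ and $\tau_{i+1}$, where $t^*$ serves as the successor of the last point. Hence arbitrary points taken from the intervals containing $\tau_3,\tau_6,\tau_9,\dots$ meet the requirements of Step 1. In each of these intervals $\Delta'$ we can choose a vector of $W(\Delta')$ at distance more than $\omega/8$ from the preceding choice. By (14) their number is bounded, and so is $\nu$.

*Step 3.* Consider a block of at least two consecutive indices $k$, and let $\Delta$ be the convex hull of the corresponding points $t_k$. Split the block from the left. A sub-block starting at the index $a$ ends just before the first $b>a$ with $\omega([t_a,t_b])>\omega/2$, and the next sub-block starts at $b$.

The intervals $[t_a,t_b]$ so obtained do not overlap. At most four of them have length at least $\omega/4$. The others satisfy $\operatorname{diam}W>\omega/4$, and taking every second one makes them disjoint. By Step 2 the number of sub-blocks is at most some $N_*\ge2$ depending only on $L$. Each sub-block is a singleton, or its value of $\omega$ is at most half that of the block.

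After $j$ repetitions, we see that fewer than $N_*^j$ of the increments $V_kh-V_{k-1}h$ have norm above $2^{-j}\omega([t_0,t_N])$. The assertion follows with $p'=1+\log_2N_*$. □

*Remark.* A Lipschitz bound on $S$ alone cannot replace (A). Project the points $(t,2)$, $|t|<1/2$, onto a regular $s$-gon inscribed in the unit circle. The projection is nonexpansive. Its derivative in $t$, however, alternates between zero and a vector of norm bounded below, a number of times proportional to $s$.

Three questions remain open. We do not know whether Theorem 5(ii) holds for $p=p_\mu$. The exponent in Theorem 5(i) must grow at least linearly in $L$, by Prop. 6, whereas our proof gives exponential growth in a power of $L$. We have also not determined the best exponent in Theorem 7.

## 4 APPLICATIONS

Consider first the inverse problem $S(x)=y_0$ with a solution $x_0$. We fix the number $n$ of parameters and let $m\ge n$ and $s$ be arbitrary. Suppose that the closed ball of radius $2R$ about $x_0$ lies in $\mathcal O$, and let $\mathcal U$ be the concentric closed ball of radius $R$. Assume that
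$$\|x-x_0\|\le L\|S(x)-y_0\|\quad\text{on }\mathcal U.$$

Given $x_k\in\mathcal U$, $k\ge1$, let $V_k$ consist of the first $m$ rows of *any* matrix from $\mathcal P(x_k)$. Assume that it has a left inverse $V_k^+$ with $\|V_k^+\|\le L$. The Newton point is
$$\hat x_k=x_k-V_k^+(S(x_k)-y_0).$$
For $m=n$ this is a step of the form used by Qi (1993) and Outrata (1996).

Put $\rho_k=\|S(x_k)-y_0\|$. We call the iteration *safeguarded* if $x_{k+1}\in\mathcal U$, $\rho_{k+1}\le\rho_k/2$, and $\rho_{k+1}\le\|S(\hat x_k)-y_0\|$ whenever $\hat x_k\in\mathcal U$. Thus the Newton point may be accepted if it lies in $\mathcal U$ and halves the residual. Otherwise an auxiliary method, which we take as given, must halve the residual. The iteration stops if $\rho_k=0$.

**Proposition 8.** Let $p$ be an exponent from Theorem 5(i) or, if (M) holds at $x_0$, from Theorem 5(ii). Put $\bar p=p+n-1$. Under the above assumptions every safeguarded iteration satisfies
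$$\sum_k(\rho_{k+1}/\rho_k)^{\bar p}\le C,\qquad\rho_{k+1}\le(C/k)^{k/\bar p}\rho_1.$$
Here $C$ depends only on $n$ and $L$, and in case (ii) also on $\mu$ and $p$.

*Proof.* The functions $\delta_j(h)$ in (13) are bounded by $2L^2$ and are $2L^2$-Lipschitz on the unit sphere. So $\delta_j(h)\ge\frac12\max\delta_j$ on a spherical cap of measure at least $(\max\delta_j)^{n-1}/C$. Integrate the first estimate in (13) over the sphere. It follows that the numbers $\bar e_j=\sup_he_j$ satisfy $\sum_j\bar e_j^{\,\bar p}\le C$.

Let $2^{-j-1}R<\|x_k-x_0\|\le2^{-j}R$. Then
$$\|\hat x_k-x_0\|\le L\,\bar e_j\|x_k-x_0\|.$$
If $\hat x_k\in\mathcal U$, this gives $\rho_{k+1}\le L^4\bar e_j\rho_k$. Otherwise $L\bar e_j>1$, and the same inequality is trivial.

The residual is comparable to the distance from $x_0$ and is at least halved at each step. So each $j$ occurs for at most $1+\log_2(2L^3)$ iterates. This proves the first estimate. The second follows from the inequality between the arithmetic and geometric means. □

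Consider next the minimization of $\Theta(x)=J(x,S(x))$, where $J$ has a bounded Lipschitz gradient. A bundle method uses vectors computed from $\mathcal P(x)$ by the chain rule. By Theorem 7, their components in the search direction have bounded $p'$-variation along each search segment in $\mathcal O$. The bound depends only on $L$ and on the bounds for $\nabla J$.

Theorem 7 also gives a precise sense to the observation in Outrata (1996) that nonsmooth points are seldom encountered. On a segment with unit direction $h$, at most $1+C\varepsilon^{-p'}$ points satisfy $\operatorname{diam}\mathcal P(x)h>\varepsilon$. Indeed, at each such point one can choose a vector at distance more than $\varepsilon/2$ from the previous choice. This bound holds even if the total number of kinks is exponential in $s$.

As an example, take a discretized membrane or plate over a compliant obstacle, cf. Kočvara and Outrata (1994). Let the stiffness matrix $K$ be symmetric positive definite, and let the obstacle $\psi$ have the local compliance $c>0$. Under the load $f(x)$, the contact force $u$ solves
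$$0\le u\ \perp\ (K^{-1}+cE)u+K^{-1}f(x)-\psi\ge0.$$
The condition number of this matrix is at most $1+\|K^{-1}\|/c$. In discrete $L^2$ norms it is bounded under mesh refinement, for the plate as well as for the membrane. If $\nabla f$ is bounded and Lipschitz uniformly in the mesh, then (A) and (M) hold for this problem with mesh-independent constants, and so do Theorems 5 and 7. For a rigid obstacle the constant $L$ deteriorates under refinement, and our results give no uniform bound.
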